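# Efficient Over-the-Air Federated Learning under Wireless Heterogeneity: The Exact Limit and Data-Dependent Pre-Scalers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air (OTA) federated learning (FL) with unequal path losses, equal weighting lets the weakest device set the noise level, while favoring strong devices biases the model. Existing designs balance these effects by tuning one pre-scaler per device. We determine the least error that *any* protocol can reach in a large network. For every smooth, strongly convex loss in fixed dimension, every data distribution and every tiered path-loss profile, the local minimax error equals, with its exact constant, the value of a convex program. The converse allows arbitrary coding, feedback and global channel knowledge. A single analog protocol attains the limit at all data distributions. It lets the contribution of a device depend on its own data, so that local biases cancel for each possible dataset. Fixed pre-scalers are in general strictly suboptimal, by a factor that can approach the squared ratio of the mean to the smallest channel amplitude. We also show that, in arbitrary dimension, gradient descent with closed-form norm-dependent pre-scalers attains the exact minimax constant.

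## I. Introduction

In FL, $N$ devices and a parameter server (PS) fit a common model without pooling their data. Given local objectives $f_m$, they seek

$$\mathbf w^*=\arg\min_{\mathbf w\in\mathbb R^d}F(\mathbf w),\qquad F=\frac1N\sum_{m\in[N]}f_m. \tag{P}$$

With OTA computation, the devices transmit together and the multiple access channel (MAC) adds their updates.

Abrar and Michelusi [1] studied this system under unequal path losses. They bounded its error by bias and variance terms and singled out two designs. In the *zero-bias* design, the weakest device sets the noise. In the *minimum noise variance* design, the mean channel amplitude sets the noise, but the device weights follow the path losses. Later work optimizes such bounds numerically [2], [3], or removes the bias by implicit gossiping [4]. Related power control rules use channel gains [5] or gradient statistics [6]. These results concern particular schemes and leave the best possible trade-off open.

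Lower bounds for general OTA estimation and optimization schemes are known for a single client or for equal gains, up to constant or logarithmic factors [7]–[9]. Uncoded transmission is exactly optimal for Gaussian sources under symmetry or matching conditions [10], [11]. We know of no exact limit for a general learning problem with unequal path losses.

In this paper, we find that limit (Theorem 1) and draw three conclusions.

- If the data distribution may depend arbitrarily on path loss, zero bias is optimal, and the weakest devices limit every protocol.
- Otherwise, fixed pre-scalers are in general inefficient. All devices should share small gradients equally, while strong devices should carry more of the large ones. When large gradients are rare, this attains the minimum noise variance with almost no bias.
- A closed-form version of this rule makes gradient descent (GD) asymptotically minimax in any dimension (Theorem 2).

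Our optimality criterion and one-step estimator come from classical efficiency theory [12], which has also been developed under local privacy [13]. The program we obtain is related to bounded-influence estimation [14]. For equal gains it reduces to an enclosing-ellipsoid problem known from private mean estimation [15]. Capped, data-independent weights appear in [5], [16]. The proofs borrow the Chapman–Robbins argument [17], van Trees' integration by parts [18], beta priors [19], noise splitting [9] and iterate averaging [20].

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. For a $d\times d$ matrix $V\succeq0$, define the ellipsoid

$$\mathcal B(V)=\{\sqrt d\,V^{1/2}\mathbf u:\|\mathbf u\|\le1\}=\{\mathbf a:\mathbf a\mathbf a^\top\preceq dV\}.$$

The set of pairs $(\mathbf a,V)$ with $\mathbf a\in\mathcal B(V)$ is closed and convex.

## II. System Model and Over-the-Air FL

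Device $m$ holds a dataset $z_m\in\mathcal Z$, and $f_m=f(\cdot,z_m)$. The devices form finitely many *tiers*. Tier $k$ has $\omega_kN$ devices with average channel gain $\Lambda_k$, and $k(m)$ is the tier of device $m$.

The tiers are partitioned into *regions* $\mathcal K_1,\dots,\mathcal K_J$, and $j(k)$ is the region of tier $k$. Devices in a region share a data distribution. With one region, data are independent of path loss. With one region per tier, the dependence is arbitrary.

### A. Transmission over a fading MAC

As in [1], in round $t\in[T]$ the PS receives

$$\mathbf y_t=\sum_{m\in[N]}h_{m,t}\mathbf x_{m,t}+\mathbf n_t\in\mathbb C^d,\qquad \|\mathbf x_{m,t}\|^2\le dE_s, \tag{1}$$

where all $h_{m,t}\sim\mathcal{CN}(0,\Lambda_{k(m)})$ and $\mathbf n_t\sim\mathcal{CN}(\mathbf 0,N_0I)$ are independent.

A *protocol* may use any encoders that always obey this energy limit. Each symbol of device $m$ may depend on $z_m$, all previously received symbols, all past and future fading coefficients, and shared randomness. The output $\hat{\mathbf w}$ is any function of the received symbols, the fading and that randomness.

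Define the effective amplitudes

$$s_k=\sqrt{\frac{\pi NTE_s\Lambda_k}{2N_0}},\qquad \bar s=\sum_k\omega_ks_k, \tag{2}$$

with extremes $s_{\min}$ and $s_{\max}$.

Our protocols need only the path losses and each device's own channel phase, as in [21]. Suppose that $n$ devices hold real vectors with $\|\mathbf u_m\|\le1$, and that the others are silent. For $\tau$ rounds they send $\mathbf x_{m,t}=\sqrt{dE_s}\,(\overline{h_{m,t}}/|h_{m,t}|)\mathbf u_m$. The PS forms

$$\hat{\mathbf u}=\frac1{n\tau}\sqrt{\frac{2NT}{dN_0}}\sum_t\operatorname{Re}\mathbf y_t=\frac1n\sum_ms_{k(m)}\mathbf u_m+\mathbf e^{\rm fad}+\mathbf e^{\rm noise}. \tag{3}$$

Since $\mathbb E|h_{m,t}|=\sqrt{\pi\Lambda_{k(m)}}/2$, the two errors are centered and independent given the $\mathbf u_m$, with

$$\|\mathbf e^{\rm fad}\|_4=O\Big(\frac{s_{\max}}{\sqrt{n\tau}}\Big),\qquad \mathbf e^{\rm noise}\sim\mathcal N\Big(\mathbf 0,\frac{NT}{n^2\tau d}I\Big). \tag{4}$$

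### B. Biased OTA-FL with data-dependent participation

Fixed pre-scalers minimize $\frac1N\sum_mp_{k(m)}f_m$ for some weights with $\sum_k\omega_kp_k=1$. Now let a weight depend on the local data, subject to

$$\sum_{k\in\mathcal K_j}\omega_k\big(p_k(z)-1\big)=0\quad\text{for all }j,z. \tag{5}$$

A dataset that is underweighted at weak devices is then overweighted at strong ones. The expected objective is unchanged, whatever the data distribution.

More generally, suppose that the PS wants the average of a function $\xi:\mathcal Z\to\mathbb R^d$ over the devices. A *design for $\xi$* consists of a matrix $V\succeq0$, offsets $\mathbf b_k$ and measurable messages $\psi_k:\mathcal Z\to\mathbb R^d$. Writing $\delta_k=\psi_k-\xi$, we require for all $z$, $k$ and $j$ that

$$\psi_k(z)\in\mathbf b_k+s_k\mathcal B(V), \tag{6}$$

$$\sum_{k\in\mathcal K_j}\omega_k\delta_k(z)=\mathbf 0. \tag{7}$$

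To *run* a design, a device in tier $k$ writes $\psi_k(z_m)=\mathbf b_k+s_k\sqrt d\,V^{1/2}\mathbf u_m$ and sends $\mathbf u_m$. The PS outputs $\sum_k\omega_k\mathbf b_k+\sqrt d\,V^{1/2}\hat{\mathbf u}$. If all devices and rounds are used, the receiver noise in this output has covariance $V/N$.

## III. Efficiency Analysis and Pre-Scaler Design

We make the following assumptions.

**Assumption 1.** The loss $f$ and the compact metric space $\mathcal Z$ are known. Each $f(\cdot,z)$ has an $M$-Lipschitz Hessian with $\mu I\preceq\nabla^2f\preceq LI$, where $\mu>0$. Both $\nabla f$ and $\nabla^2f$ are jointly continuous.

**Assumption 2.** The datasets are independent, and those in region $j$ have an unknown law $Q_j$. We write $Q=(Q_1,\dots,Q_J)$.

**Assumption 3.** $N\to\infty$ with $d$, $\omega_k>0$ and $s_k>0$ fixed, and $T/\ln^3N\to\infty$.

Assumption 3 selects the energy scale at which the trade-off of [1] is active. Receiver noise and unequal weighting within a region then both contribute order $1/N$ to the squared error. We therefore normalize the squared optimality error of [1] as

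$$\mathcal E_N(Q)=N\,\mathbb E_Q\|\hat{\mathbf w}-\mathbf w^*\|^2.$$

### A. Main efficiency result

Let $\mathbf w_Q$ minimize $\mathbb E_QF$, and let $H_Q$ be the Hessian of $\mathbb E_QF$ at that point. The influence of a dataset on the optimum is $\xi_Q(z)=-H_Q^{-1}\nabla f(\mathbf w_Q,z)$. Define

$$\Psi(Q)=\inf_{\text{designs for }\xi_Q}\Big\{\underbrace{\operatorname{tr}V}_{\text{noise variance}}+\underbrace{\sum_k\omega_k\,\mathbb E_{Q_{j(k)}}\|\delta_k\|^2}_{\text{squared model bias}}\Big\}. \tag{P1}$$

This is a convex program. We call its objective the *cost* of a design.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) For every sequence of protocols, every $P=(P_1,\dots,P_J)$ and every $\rho>0$,*

$$\liminf_{N\to\infty}\ \sup_{Q:\ \max_j\mathrm{TV}(Q_j,P_j)\le\rho}\mathcal E_N(Q)\ \ge\ \Psi(P).$$

*(b) There is one sequence of protocols, using only the transmissions (3), such that*

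$$\limsup_{N\to\infty}\ \sup_Q\big[\mathcal E_N(Q)-\Psi(Q)\big]\le0.$$

*Moreover, $\Psi$ is continuous in total variation (TV). Hence $\Psi(P)$ is the exact local minimax error at every $P$.*

All proofs are in the Appendix. The central step shows that every protocol implicitly contains a design. The mean effect of a dataset on the output acts as $\psi_k$, and the output covariance given the data acts as $V$. The channel forces (6), and accuracy near $P$ forces (7). Thus digital coding and global instantaneous channel knowledge cannot improve even the leading constant.

### B. OTA pre-scaler design

Fix $P$ and write $\xi=\xi_P$. Let $\mathbf b+\mathcal B(W)$ be an ellipsoid containing $\xi(\mathcal Z)$ with the least value of $\operatorname{tr}W$, and call that value $\Gamma^2$. The two designs of [1] correspond to noise terms $\Gamma^2/s_{\min}^2$ and $\Gamma^2/\bar s^2$.

**Proposition 1.** *If every tier is its own region, then $\Psi(P)=\Gamma^2/s_{\min}^2$. If there is one region, then*

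$$\frac{\Gamma^2}{\bar s^2}\le\Psi(P)\le\frac{\Gamma^2}{\bar s^2}+\sum_k\omega_k\Big(\frac{s_k}{\bar s}-1\Big)^2\,\mathbb E_P\Big[\|\xi-\mathbf b\|^2\,\mathbb 1\Big\{\xi-\mathbf b\notin\frac{s_{\min}}{\bar s}\mathcal B(W)\Big\}\Big].$$

With one region, the minimum noise variance therefore costs a bias only on unusually large gradients.

For isotropic problems we can solve (P1). Let $\nu$ be a law on $[0,G]$, where $G>0$. For $c\ge G/\bar s$ and $r\in[0,G]$, define

$$q_k(r)=\min\{\lambda,cs_k\},\quad\text{with }\lambda\text{ chosen so that }\sum_k\omega_kq_k(r)=r, \tag{8}$$

$$\Phi_c(r)=\sum_k\omega_k\big(q_k(r)-r\big)^2,\qquad \Psi_\nu=\min_{c\ge G/\bar s}\big\{c^2+\mathbb E_\nu\Phi_c(r)\big\}. \tag{9}$$

**Proposition 2.** *Suppose that there is one region, that $\xi(\mathcal Z)$ is the centered ball of radius $G$, and that $\xi$ has a spherically symmetric law under $P$ with $\|\xi\|\sim\nu$.*

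*(a) $\Psi(P)=\Psi_\nu$. It is attained by $\psi_k=p_k\xi$ with the data-dependent weights $p_k=q_k(\|\xi\|)/\|\xi\|$, where $0/0=1$.*

*(b) The least cost with fixed weights is*

$$\Psi_\nu^{\rm fix}=\min_{\sum_k\omega_kp_k=1}\Big\{G^2\max_k\frac{p_k^2}{s_k^2}+\mathbb E_\nu[r^2]\sum_k\omega_k(p_k-1)^2\Big\}.$$

*It strictly exceeds $\Psi_\nu$ whenever the $s_k$ are not all equal and $\nu((0,G))>0$.*

*(c) The supremum of $\Psi_\nu^{\rm fix}/\Psi_\nu$ over $\nu$ and the transmit energy is $(\bar s/s_{\min})^2$.*

Theorem 1 keeps $d$ fixed, and its protocol estimates a Hessian. Both restrictions disappear if we ask for minimax optimality given the gradient norms.

Take one region, a law $\nu$ with finitely many atoms in $(0,G]$ including $G$, and $R\ge G$. Let a dataset be any function $f$ that satisfies the bounds $\mu,L,M$ of Assumption 1 and $\|\nabla f(\mathbf 0)\|\le\mu R$. Let $\mathcal Q_\nu$ be the set of laws $Q$ under which $\|\nabla f(\mathbf w_Q)\|/\mu$ is stochastically dominated by $\nu$.

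**Theorem 2.** *Under Assumptions 2 and 3, but with $d$ depending arbitrarily on $N$,*

$$\lim_{N\to\infty}\ \inf_{\rm protocols}\ \sup_{Q\in\mathcal Q_\nu}\mathcal E_N(Q)=\Psi_\nu.$$

*The limit is attained by averaged OTA gradient descent in which, after a short pilot phase, each device fixes its weight from its own gradient norm by (8).*

## IV. Numerical Results

We evaluate the limits above; no training is simulated. Take two equally large tiers 20 dB apart, so that $s_2=10s_1$. Let $G=1$, with $r=0.2$ with probability $0.99$ and $r=1$ otherwise. Substituting $x=cs_1$ gives

$$\Psi_\nu=\min_{x\ge2/11}\Big\{\frac{x^2}{s_1^2}+\mathbb E(r-x)_+^2\Big\},\qquad \Psi_\nu^{\rm fix}=\min_{x\ge2/11}\Big\{\frac{x^2}{s_1^2}+0.0496\,(1-x)_+^2\Big\}.$$

The table lists the costs multiplied by $10^3$. All four designs use the transmissions (3).

| $s_1^2$ | Zero bias | Minimum noise variance | Best fixed weights | Optimal rule (8) |
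|---|---|---|---|---|
| 1 | 1000 | 66.3 | 66.3 | 40.1 |
| 10 | 100 | 36.5 | 33.2 | 10.3 |
| 25 | 40 | 34.5 | 22.1 | 8.0 |
| 100 | 10 | 33.5 | 8.3 | 5.0 |

To reach cost $0.008$, the best fixed weights need $s_1^2\approx104.8$, which is 6.2 dB more energy than rule (8).

For a uniform disc with path-loss exponent $\beta<4$, increasingly fine tiers give $\bar s/s_{\min}\to4/(4-\beta)$. The largest error ratio in Proposition 2(c) is then about $4.9$ at the exponent $2.2$ used in [1]. It is $16$ at exponent $3$ and diverges as $\beta\to4$.

## V. Conclusion

We have found the exact large-network limit of strongly convex OTA-FL under unequal path losses. Bias is useful only among devices known to share a data distribution, and it should be assigned according to both path loss and local data. The results are asymptotic and rely on the per-round energy limit and noiseless downlink of [1]. Non-convex losses and instance-wise limits in growing dimension remain open.

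## Appendix

### A. Preliminaries

For Theorem 1, set $R=\max_z\|\nabla f(\mathbf 0,z)\|/\mu$. By strong convexity, every positively weighted average of local objectives has its minimizer in $\mathcal W=\{\|\mathbf w\|\le R\}$. We project all outputs onto $\mathcal W$, which cannot increase the error. Gradients on $\mathcal W$ are bounded by $(\mu+L)R$. All estimates below are uniform in $Q$ over the stated range.

**Lemma 1.** *Take $n$ devices with tier proportions $\omega_k$, and weights $p_m=p_{k(m)}(z_m)\in[1/C,C]$ satisfying (5). The minimizer $\tilde{\mathbf w}$ of $\tilde F=\frac1n\sum_mp_mf_m$ satisfies, with constants independent of $d$,*

$$\|\tilde{\mathbf w}-\mathbf w_Q\|_4=O(n^{-1/2}),\qquad\Big\|\tilde{\mathbf w}-\mathbf w_Q-\frac1n\sum_mp_m\xi_Q(z_m)\Big\|_2=O(n^{-1}).$$

*Proof.* Put $\mathbf a=\frac1n\sum_mp_m\xi_Q(z_m)=-H_Q^{-1}\nabla\tilde F(\mathbf w_Q)$ and $B=\nabla^2\tilde F(\mathbf w_Q)-H_Q$. By (5), both have mean zero, so each is an average of independent, bounded, centered terms.

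In the expansions of $\mathbb E\|\mathbf a\|^4$ and $\mathbb E\|B\mathbf a\|^2$, only $O(n^2)$ index quadruples contribute. Both quantities are therefore $O(n^{-2})$. Also,

$$\|\nabla\tilde F(\mathbf w_Q)\|\le L\|\mathbf a\|,\qquad\|\nabla\tilde F(\mathbf w_Q+\mathbf a)\|\le\|B\mathbf a\|+CM\|\mathbf a\|^2.$$

The claims follow because $\tilde F$ is $\mu/C$-strongly convex. ∎

Let $\Xi$ be the family of functions $-H^{-1}\nabla f(\mathbf w,\cdot)$ with $\mathbf w\in\mathcal W$ and $\mu I\preceq H\preceq LI$. Under Assumption 1 it is bounded and equicontinuous. So for each $\epsilon\in(0,1)$ there is a finite measurable partition of $\mathcal Z$ into nonempty cells $\mathcal Z_i$, on each of which every $\xi\in\Xi$ varies by at most $\epsilon$. We call it an *$\epsilon$-partition*.

**Lemma 2.** *(a) If every $\psi_k(z)$ is within distance $\epsilon$ of $\mathbf b_k+s_k\mathcal B(V)$, then (6) holds for some $V'$ with $\operatorname{tr}V'=(1+\epsilon)(\operatorname{tr}V+\epsilon/s_{\min}^2)$.*

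*(b) Uniformly over $\xi\in\Xi$, some design with $\delta_k=0$ has bounded cost, and designs of bounded cost have bounded $\sup_z\|\delta_k(z)\|$.*

*(c) $\Psi$ is continuous in TV.*

*Proof.* (a) Use $(\mathbf a+\mathbf e)(\mathbf a+\mathbf e)^\top\preceq(1+\epsilon)\mathbf a\mathbf a^\top+(1+1/\epsilon)\mathbf e\mathbf e^\top$, and take $V'=(1+\epsilon)(V+\epsilon I/(ds_{\min}^2))$.

(b) For the first claim take $\mathbf b_k=\mathbf 0$ and $V=\sup\|\xi\|^2I/(ds_{\min}^2)$. For the second, (6) bounds the oscillation of $\delta_k$, and the cost bounds its mean square.

(c) The map $Q\mapsto\xi_Q$ is continuous from TV to the supremum norm. Transfer the $\delta_k$ of a nearly optimal design from one law to a nearby law, and apply (a) and (b). ∎

### B. Proof of Theorem 1(a)

Fix a protocol and a law $Q$, and write $\mathbf z=(z_1,\dots,z_N)$. Let $\varphi_m(z)$ be the mean output when device $m$ holds $z$, and $\varphi_m(\emptyset)$ the mean output when that device is silenced. Put $V_Q=N\,\mathbb E[\operatorname{Cov}(\hat{\mathbf w}\mid\mathbf z)]$.

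**Lemma 3.** *Uniformly over protocols, laws and $z\in\mathcal Z$,*

$$\mathbf g_k(z):=\frac1{\omega_k}\sum_{m:\,k(m)=k}\big(\varphi_m(z)-\varphi_m(\emptyset)\big)\in\big(1+O(N^{-1/2})\big)s_k\mathcal B(V_Q).$$

*Proof.* Scale the received symbols by $\sqrt{2/N_0}$ and view them as real, so that the noise $\mathbf n\in\mathbb R^{2dT}$ is standard Gaussian. Let $X_m(z)$ be the received signal that device $m$ would produce from dataset $z$ in response to the *actual* past outputs. Set $X_m(\emptyset)=0$. Given the data, fading and shared randomness, each coordinate of $X_m(z)$ depends only on earlier noise.

The part of $X_m(z)$ in round $t$ has norm at most $a_{m,t}=|h_{m,t}|\sqrt{2dE_s/N_0}$. For a device in tier $k$,

$$\mathbb Ea_{m,t}=s_k\sqrt{\frac d{NT}},\qquad\mathbb Ea_{m,t}^2=\frac4\pi\,\frac{ds_k^2}{NT}. \tag{10}$$

With $D=X_m(z)-X_m(z_m)$, the likelihood ratio for replacing $z_m$ by $z$ is

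$$\mathcal L_m(z)=\exp\big(\langle D,\mathbf n\rangle-\|D\|^2/2\big).$$

Thus $\mathbb E[\mathcal L_m(z)\mid\mathbf z]=1$ and $\mathbb E[\hat{\mathbf w}\mathcal L_m(z)]=\varphi_m(z)$. This includes $z=\emptyset$.

Let $A_m=\sum_ta_{m,t}^2$, so that $\|D\|^2\le4A_m$. Given the fading, the exponential martingale gives $\mathbb Ee^{x\langle D,\mathbf n\rangle}\le e^{2x^2A_m}$ for all real $x$. Together with $|e^x-1-x|\le x^2e^{|x|}$, this yields, for an absolute constant $C$,

$$\mathbb E\big(\mathcal L_m(z)-1-\langle D,\mathbf n\rangle\big)^2\le C\,\mathbb E\big[A_m^2e^{CA_m}\big]=O(N^{-2}).$$

The last step uses Jensen's inequality, since $A_m$ is $O(1/N)$ times an average of unit exponential variables.

Let $S$ be the average of $\mathcal L_m(z)-\mathcal L_m(\emptyset)$ over tier $k$, and let $\bar X$ be the average of $X_m(z)$. Then $\|S-\langle\bar X,\mathbf n\rangle\|_2=O(1/N)$. By orthogonality of martingale increments and (10),

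$$\mathbb E\langle\bar X,\mathbf n\rangle^2=\mathbb E\|\bar X\|^2\le\sum_t\mathbb E\Big(\frac1{\omega_kN}\sum_{m:\,k(m)=k}a_{m,t}\Big)^2=\frac{ds_k^2}N\big(1+O(N^{-1})\big).$$

Since $\mathbb E[S\mid\mathbf z]=0$, we have $\mathbf g_k(z)=N\,\mathbb E[(\hat{\mathbf w}-\mathbb E[\hat{\mathbf w}\mid\mathbf z])S]$. Cauchy–Schwarz gives $(\mathbf v^\top\mathbf g_k(z))^2\le N\,\mathbb E[S^2]\,\mathbf v^\top V_Q\mathbf v$ for every $\mathbf v$, which is the claim. ∎

Let $\mathcal R$ be the limit inferior in Theorem 1(a). Assume that it is finite, and pass to a subsequence attaining it. Fix an $\epsilon$-partition. By Lemma 2(c), after an arbitrarily small change of $P$ and halving $\rho$, we may assume that every $P_j$ charges every cell.

Consider the laws $Q_j=\sum_i\theta_{j,i}P_j(\cdot\mid\mathcal Z_i)$. Choose a smooth prior density $\varpi(\theta)$, independent of $N$, with compact support inside the product of simplices. Take its support so close to the cell masses of $P$ that, throughout it,

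$$\mathrm{TV}(Q_j,P_j)\le\rho,\qquad\sup_z\|\xi_Q-\xi_P\|\le\epsilon,\qquad P_j(\mathcal Z_i)\le(1+\epsilon)\theta_{j,i}.$$

For a random vector $Y$, define

$$\mathcal I_{k,i}[Y]=\frac1{\omega_k}\sum_{m:\,k(m)=k}\big(\mathbb E[Y\mid z_m\in\mathcal Z_i]-\mathbb EY\big),$$

and put $\delta_{k,i}(\theta)=\mathcal I_{k,i}[\hat{\mathbf w}-\mathbf w^*]$. We show that these vectors nearly form a design.

*Cost.* Centered functions of different datasets are orthogonal. Bessel's and Jensen's inequalities therefore give

$$\sum_{k,i}\omega_k\theta_{j(k),i}\|\mathcal I_{k,i}[Y]\|^2\le N\,\mathbb E\big\|\mathbb E[Y\mid\mathbf z]\big\|^2. \tag{11}$$

Since $\mathbf w^*$ is a function of $\mathbf z$, it follows that

$$\operatorname{tr}V_Q+\sum_{k,i}\omega_k\theta_{j(k),i}\|\delta_{k,i}(\theta)\|^2\le\mathcal E_N(Q)\le\mathcal R+o(1). \tag{12}$$

*Constraint (6).* Apply (11) to the remainder in Lemma 1, with unit weights. This gives

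$$\mathcal I_{k,i}[\mathbf w^*]=\mathbb E_{Q_{j(k)}}[\xi_Q\mid\mathcal Z_i]-\mathbb E_{Q_{j(k)}}\xi_Q+o(1).$$

Also, $\mathcal I_{k,i}[\hat{\mathbf w}]$ is the cell average of $\mathbf g_k$ plus a vector that does not depend on $i$. By Lemma 3, there are offsets $\mathbf b_k(\theta)$ such that, for all $z\in\mathcal Z_i$,

$$\operatorname{dist}\Big(\xi_P(z)+\delta_{k,i}(\theta),\ \mathbf b_k(\theta)+s_k\mathcal B(V_Q)\Big)\le2\epsilon+o(1). \tag{13}$$

These offsets are bounded by (12).

*Constraint (7).* The mean error $\mathbf m(\theta)=\mathbb E_Q[\hat{\mathbf w}-\mathbf w^*]$ is a polynomial in $\theta$, and it is $O(N^{-1/2})$ on the support of $\varpi$. Let $\partial$ be the derivative that moves mass from cell $i'$ to cell $i$ in region $j$. The product rule gives

$$\partial\mathbf m=\sum_{k\in\mathcal K_j}\omega_k(\delta_{k,i}-\delta_{k,i'}).$$

Integration by parts gives $\int\varpi\,\partial\mathbf m=-\int\mathbf m\,\partial\varpi\to\mathbf 0$.

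Now average $V_Q$, $\mathbf b_k$ and $\delta_{k,i}$ over the prior, and take a subsequential limit. By convexity, (13) persists with distance $2\epsilon$. In the limit, the weighted mean of $\delta_{k,i}$ over a region does not depend on $i$. Subtract that mean from the region's $\delta_{k,i}$ and $\mathbf b_k$. This enforces (7), preserves (13) and does not increase the cost.

Lemma 2(a), Jensen's inequality and (12) now give a design for $\xi_P$ whose cost under $P$ is at most

$$(1+2\epsilon)\big((1+\epsilon)\mathcal R+2\epsilon/s_{\min}^2\big).$$

Letting $\epsilon\to0$ proves $\Psi(P)\le\mathcal R$. ∎

### C. Proof of Theorem 1(b)

Fix an $\epsilon$-partition and write $\eta_N=\ln^2N/\sqrt N$.

*Pilot phase.* Reserve $(1+o(1))N/\ln N$ devices with tier proportions $\omega_k$, and use blocks of $\lfloor T/\ln^2N\rfloor$ rounds. Given a function $\phi$ bounded by $C$, the pilot devices send $\mathbf u_m=s_{\min}\phi(z_m)/(Cs_{k(m)})$. By (4), one block yields their average of $\phi$ with $L^4$ error $O(\eta_N)$.

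Run $O(\ln N)$ steps of projected GD on the pilot objective, with stepsize $1/L$ and one block per step. Each exact step contracts by $1-\mu/L$. With Lemma 1, the result $\mathbf w_0\in\mathcal W$ satisfies

$$\|\mathbf w_0-\mathbf w_Q\|_4=O(\eta_N). \tag{14}$$

This bound does not depend on $d$.

A fixed number of further blocks estimate the Hessian at $\mathbf w_0$ and the cell probabilities of each region. Project these estimates onto $\{\mu I\preceq H\preceq LI\}$ and onto the simplices. We obtain $H_0$ and $\hat\theta_{j,i}$ within $O(\eta_N)$ in $L^4$ of $H_Q$ and $Q_j(\mathcal Z_i)$. The pilot takes $o(T)$ rounds.

*Choice of design.* Put $\xi_0=-H_0^{-1}\nabla f(\mathbf w_0,\cdot)$. The PS considers designs for $\xi_0$ whose $\delta_k$ are constant on cells and bounded by a large constant from Lemma 2(b). It selects one whose cost under $\hat\theta$ is within $\epsilon$ of the infimum. That cost is always bounded.

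We claim that its expected cost under $Q$ is at most $\Psi(Q)+O(\epsilon)+o(1)$. Take an $\epsilon$-optimal design for $\xi_Q$. For each region and cell, choose a point where $\sum_{k\in\mathcal K_j}\omega_k\|\delta_k\|^2$ is at most its $Q_j$-average over the cell. Any point will do for a null cell. Freeze the region's $\delta_k$ at that point throughout the cell. This preserves (7) and does not increase the cost.

With probability $1-o(1)$, we have $\sup_z\|\xi_0-\xi_Q\|\le\epsilon$. On that event, the messages $\xi_0+\delta_k$ violate (6) by at most $2\epsilon$, which Lemma 2(a) repairs at cost $O(\epsilon)$. Finally, estimated and true costs differ by $O(\eta_N)$ in $L^1$, uniformly over the candidates. This proves the claim.

*Main phase.* The remaining $N'=(1-o(1))N$ devices run the design in the remaining rounds, and the PS adds $\mathbf w_0$ to the result. Before projection,

$$\hat{\mathbf w}=\Big[\mathbf w_0+\frac1{N'}\sum_m\xi_0(z_m)\Big]+\frac1{N'}\sum_m\delta_{k(m)}(z_m)+\sqrt d\,V^{1/2}(\mathbf e^{\rm fad}+\mathbf e^{\rm noise}). \tag{15}$$

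Let $F'$ be the average objective of these devices and $\mathbf w'$ its minimizer. Let $\bar H$ be the mean Hessian of $F'$ on the segment from $\mathbf w'$ to $\mathbf w_0$. The bracket in (15) equals

$$\mathbf w'+H_0^{-1}(H_0-\bar H)(\mathbf w_0-\mathbf w').$$

Both differences are $O(\eta_N)$ in $L^4$. Lemma 1 also gives $\|\mathbf w'-\mathbf w^*\|_2=o(N^{-1/2})$, because only $o(N)$ devices were removed. So the bracket is $\mathbf w^*+o(N^{-1/2})$ in $L^2$.

The main-phase datasets are independent of the pilot. Given the pilot, the second term of (15) is centered by (7), and it is uncorrelated with the third. By (4), $N$ times their total second moment is at most the cost plus $o(1)$.

Hence $\mathcal E_N(Q)\le\Psi(Q)+O(\epsilon)+o(1)$, uniformly in $Q$. Letting $\epsilon\to0$ slowly with $N$ completes the proof. ∎

### D. Proofs of Propositions 1 and 2

*Proposition 1.* If every tier is a region, (7) forces $\psi_k=\xi$, and the weakest tier determines $V$.

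With one region, averaging (6) places $\xi(\mathcal Z)$ in a translate of $\bar s\mathcal B(V)$. This gives the lower bound. For the upper bound, take $V=W/\bar s^2$ and $\mathbf b_k=\mathbf b$. Set $\psi_k=\xi$ when $\xi-\mathbf b\in(s_{\min}/\bar s)\mathcal B(W)$, and $\psi_k=\mathbf b+(s_k/\bar s)(\xi-\mathbf b)$ otherwise. ∎

*Proposition 2.* The Karush–Kuhn–Tucker conditions show that (8) solves

$$\Phi_c(r)=\min\Big\{\sum_k\omega_k(q_k-r)^2:\ q_k\le cs_k,\ \sum_k\omega_kq_k=r\Big\}. \tag{16}$$

(a) The stated design has cost $\Psi_\nu$, with $V=c^2I/d$ and $\mathbf b_k=\mathbf 0$.

Conversely, take any design and put $c^2=\operatorname{tr}V$. For a unit vector $\mathbf v$, (6) gives

$$\mathbf v^\top(\psi_k(z)-\mathbf b_k)\le s_k\sqrt{d\,\mathbf v^\top V\mathbf v}.$$

The mean of the right side over uniform $\mathbf v$ is at most $cs_k$. Choose $z$ with $\xi(z)=G\mathbf v$, sum over the tiers using (7), and average over $\mathbf v$. This gives $G\le c\bar s$.

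Under $P$, write $\xi=r\mathbf v$ with $\mathbf v$ uniform and independent of $r$. The numbers $q_k=\mathbb E[\mathbf v^\top\psi_k\mid r]$ are feasible in (16), and $\mathbb E\|\delta_k\|^2\ge\mathbb E(q_k-r)^2$. So the cost is at least $\Psi_\nu$.

(b) For fixed weights, the same averaging gives $|p_k|G\le cs_k$, and $V=c^2I/d$ suffices. This proves the formula.

If the $s_k$ differ, optimal fixed weights are not all equal. Indeed, moving a small weight $x$ away from the weakest tiers lowers the noise by order $x$ and adds $O(x^2)$ bias. For $0<r<G$, the vector $(p_kr)_k$ is then nonconstant and strictly below all caps in (16). It is therefore not a minimizer of (16), which gives strictness.

(c) We always have $\Psi_\nu^{\rm fix}\le G^2/s_{\min}^2$ and $\Psi_\nu\ge G^2/\bar s^2$. Now multiply all amplitudes by $x\to\infty$. Let $\nu$ put mass $x^{-3}$ at $G$ and the rest at $Gs_{\min}/\bar s$. Taking $c=G/(x\bar s)$ gives $x^2\Psi_\nu\to G^2/\bar s^2$. The bias term forces optimal fixed weights to tend to $1$, so $x^2\Psi_\nu^{\rm fix}\to G^2/s_{\min}^2$. ∎

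### E. Proof of Theorem 2

*Upper bound.* Let $c$ attain (9), and fix $\epsilon>0$. Run only the GD part of the pilot, obtaining (14). Each remaining device sets

$$r_m=\min\{G,\|\nabla f_m(\mathbf w_0)\|/\mu\},\qquad p_m=q_{k(m)}(r_m)/r_m.$$

Given the pilot, these weights satisfy (5) and lie in $[1/C,C]$, where $C=s_{\max}/s_{\min}$. Let $\tilde F$ be the weighted objective of these $N'$ devices, $\tilde{\mathbf w}$ its minimizer, and $\tilde H=\nabla^2\tilde F(\tilde{\mathbf w})$.

Divide the remaining rounds into $n=\lceil\ln^3N\rceil$ equal blocks, discarding any remainder. In block $l=0,\dots,n-1$, device $m$ sends

$$\mathbf u_m=\frac{p_m\nabla f_m(\mathbf w_l)}{(1+\epsilon)\mu c\,s_{k(m)}},$$

clipped to the unit ball. The PS takes a GD step of size $1/(CL)$ with gradient estimate $(1+\epsilon)\mu c\,\hat{\mathbf u}$. It outputs the average $\bar{\mathbf w}$ of $\mathbf w_0,\dots,\mathbf w_{n-1}$.

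First consider the recursion

$$\mathbf w_{l+1}=\mathbf w_l-\frac{\nabla\tilde F(\mathbf w_l)+\mathbf e_l}{CL},\qquad \mathbf e_l=(1+\epsilon)\mu c\,(\mathbf e^{\rm fad}+\mathbf e^{\rm noise}),$$

where the errors are computed from the clipped messages. It agrees with the protocol until clipping occurs. Contraction, (4), (14) and Lemma 1 give $\|\mathbf w_l-\tilde{\mathbf w}\|_4=O(\eta_N)$ for all $l$.

Since $p_mr_m\le cs_{k(m)}$, no clipping occurs while all iterates stay within a small constant distance of $\mathbf w_Q$. By Markov's inequality this fails with probability $O(n\eta_N^4)=o(1/N)$. Failure therefore adds $o(1)$ to $\mathcal E_N$.

Sum the recursion and linearize at $\tilde{\mathbf w}$. With $\bar{\mathbf e}=\frac1n\sum_l\mathbf e_l$,

$$\|\bar{\mathbf w}-\tilde{\mathbf w}+\tilde H^{-1}\bar{\mathbf e}\|_2=O(\eta_N/n+\eta_N^2)=o(N^{-1/2}).$$

By Lemma 1, up to $o(N^{-1/2})$ in $L^2$,

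$$\bar{\mathbf w}-\mathbf w^*=\frac1{N'}\sum_m(p_m-1)\xi_Q(z_m)-\tilde H^{-1}\bar{\mathbf e}.$$

The last term is centered given the data and the pilot. Also $\tilde H\succeq\mu\bar pI$, where the mean weight $\bar p\ge1/C$ tends to $1$ in probability. By (4), this term contributes at most $(1+\epsilon)^2c^2+o(1)$ to $\mathcal E_N$.

The first term is centered given the pilot, by (5). Moreover,

$$\|\xi_Q(z_m)\|\le\|\nabla f_m(\mathbf w_Q)\|/\mu=r_m+O(\|\mathbf w_0-\mathbf w_Q\|).$$

By (8) and (16), $\Phi_c$ is continuous, convex, nonnegative and zero at $0$, hence nondecreasing. Stochastic domination bounds the contribution of this term by $\mathbb E_\nu\Phi_c+o(1)$. Letting $\epsilon\to0$ slowly gives the upper bound.

*Lower bound.* Let $\nu$ have atoms $r_i$ with masses $\nu_i$, and put $\ell=N^{2/3}$. Draw independent vectors $\boldsymbol\beta_i$ with independent coordinates distributed as $(2U-1)/\sqrt d$, where $U\sim\mathrm{Beta}(\ell/2,\ell/2)$. Then

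$$\mathbb E\|\boldsymbol\beta_i\|^2=\frac1{\ell+1},\qquad\mathbb E\|\boldsymbol\beta_i\|^4\le\frac3{\ell^2}.$$

These vectors define a law $Q$ as follows. Device $m$ draws a label $i(m)$ with probabilities $\nu_i$. It then draws $\mathbf v_m\in\{\pm d^{-1/2}\}^d$ with independent coordinates and mean $\boldsymbol\beta_{i(m)}$. Its objective is $\frac\mu2\|\mathbf w-(1-\epsilon)r_{i(m)}\mathbf v_m\|^2$.

We have $Q\in\mathcal Q_\nu$ whenever $\|\mathbf w_Q\|\le\epsilon\min_ir_i$. This fails with probability $O(\ell^{-2})=o(1/N)$. After rescaling by $1-\epsilon$, it suffices to prove the bound $\Psi_\nu-o(1)$ for the normalized Bayes error in estimating $\frac1N\sum_mr_{i(m)}\mathbf v_m$.

Condition on the labels. With probability tending to one, each pair $(k,i)$ has $(\omega_k\nu_i+o(1))N$ devices. Fix any sequence of such labelings, and any subsequence along which the normalized error is bounded.

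Put $\boldsymbol\zeta_m=\mathbf v_m-\boldsymbol\beta_{i(m)}$. Under the inner product $\mathbb E[X^\top Y]$, all $\boldsymbol\zeta_m$ and $\boldsymbol\beta_i$ are orthogonal, and $\mathbb E\|\boldsymbol\zeta_m\|^2=v:=\ell/(\ell+1)$. Project the output onto the span of the $\mathbf v_m$:

$$\hat{\mathbf w}=\frac1N\sum_mq_m\mathbf v_m+\mathbf e,\qquad c^2:=N\,\mathbb E\|\mathbf e\|^2.$$

By beta conjugacy, $\mathbb E[\boldsymbol\beta_i\mid\mathbf v_1,\dots,\mathbf v_N]$ lies in this span. Also, $\mathbf e$ and $\boldsymbol\beta_i$ are independent given the $\mathbf v_m$. So $\mathbf e$ is orthogonal to every $\boldsymbol\beta_i$ and $\boldsymbol\zeta_m$, and the normalized error equals

$$c^2+\frac vN\sum_m(q_m-r_{i(m)})^2+\frac N{\ell+1}\sum_i\Big(\frac1N\sum_{m:\,i(m)=i}(q_m-r_i)\Big)^2. \tag{17}$$

To constrain the $q_m$, take a group $\mathcal G$ of $n=\lceil\sqrt N\rceil$ devices with tier $k$ and label $i$. Give a genie all $\boldsymbol\beta$ vectors, the data outside $\mathcal G$, the fading and the shared randomness.

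In the scaling of Lemma 3, split the noise of round $t$ into independent parts with variances $\sigma_{m,t}=a_{m,t}/\sum_{m'\in\mathcal G}a_{m',t}$, one for each $m\in\mathcal G$. Let the genie observe each member's signal plus its part of the noise. The genie can reconstruct the PS's observations causally. Its likelihood is a product with one factor per member, so the members' data remain independent given its information. Their conditional means $\hat{\boldsymbol\zeta}_m$ are therefore orthogonal.

Let $I_m$ be the mutual information between $\mathbf v_m$ and these observations, given the side information. Also conditioning on the other members' data can only increase it. Comparison with the law in which device $m$ is silent, followed by (10), gives

$$2I_m\le\sum_t\mathbb E\frac{a_{m,t}^2}{\sigma_{m,t}}=\frac{ds_k^2}N\Big(n-1+\frac4\pi\Big).$$

Given the side information, the coordinates of $\mathbf v_m$ are independent. Pinsker's inequality in each coordinate and superadditivity of relative entropy give $\mathbb E\|\hat{\boldsymbol\zeta}_m\|^2\le2I_m/d$. Hence

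$$\mathbb E\Big\|\sum_{m\in\mathcal G}\hat{\boldsymbol\zeta}_m\Big\|^2\le\frac{n(n+1)s_k^2}N.$$

The genie can compute $\boldsymbol\chi=\mathbf e+\frac1N\sum_{m\in\mathcal G}q_m\boldsymbol\zeta_m$ from $\hat{\mathbf w}$. Thus

$$\frac vN\sum_{m\in\mathcal G}q_m=\mathbb E\Big[\boldsymbol\chi^\top\sum_{m\in\mathcal G}\boldsymbol\zeta_m\Big]=\mathbb E\Big[\boldsymbol\chi^\top\sum_{m\in\mathcal G}\hat{\boldsymbol\zeta}_m\Big],$$

and Cauchy–Schwarz gives

$$\frac vn\sum_{m\in\mathcal G}q_m\le s_k\sqrt{1+\frac1n}\,\sqrt{c^2+\frac1N\sum_{m\in\mathcal G}q_m^2}. \tag{18}$$

Let $\bar q_{k,i}$ be the mean of $q_m$ over the devices with tier $k$ and label $i$. Since (17) is bounded, $\frac1N\sum_mq_m^2=O(1)$. Averaging (18) over all choices of $\mathcal G$ and using Jensen's inequality gives $\bar q_{k,i}\le cs_k+o(1)$. Since $N/(\ell+1)\to\infty$, the last term of (17) gives $\sum_k\omega_k\bar q_{k,i}=r_i+o(1)$.

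Every limit point of $(c,\bar q_{k,i})$ is thus feasible in (16) for each $r_i$. The atom at $G$ forces $c\ge G/\bar s$. By Jensen's inequality, (17) is at least $\Psi_\nu-o(1)$. Letting $\epsilon\to0$ completes the proof. ∎
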